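\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{remark}{Remark}
\newtheorem{definition}{Definition}[section]
\newcommand{\Prob}{\mathbb{P}}

\title{A Short Proof of Convergence of the Survival of the Fittest Algorithm in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The search for a best trajectory, shape or control is an optimisation problem with infinitely many unknowns. Evolutionary algorithms are a convenient way to attack such problems, but they often come without a guarantee of success. For the Survival of the Fittest Algorithm (SoFA), Morozov, Kuzenkov and Sandhu gave such a guarantee: if a positive continuous functional on a Hilbert cube has a unique maximiser, then the trial points converge to it in probability. Their proof splits the mutation law into truncated Gaussian coordinates and estimates these with the error function. Here we prove the same theorem, under the same hypotheses, without evaluating or factorising any Gaussian integral. We cut the cube into finitely many equal cells and compare the weight of all long mutations with the weight of the parent's own cell. The comparison takes one line, and is uniform in the dimension and in the position of the parent. It also yields the decay exponent: for small $\epsilon$, the $k$th trial point misses the $\epsilon$-neighbourhood of the maximiser with probability $k^{-\epsilon^2/(2R^2)+o(1)}$, where $R$ is the diameter of the cube.
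\end{abstract}

\section{Introduction}

In optimal control, mechanics and behavioural ecology, the object to be optimised is often a function, and the objective may have several local maxima. Evolutionary algorithms approach such problems by repeatedly choosing a successful candidate and perturbing it at random \cite{back}. One part of their theory is classical: a random search visits a given set almost surely if its worst-case probabilities of hitting that set have a divergent sum (see \cite{solis} and \cite[Section 2.2]{noonan}). This is enough to control the best value found so far \cite{rudolph}.

To show that the trial points themselves gather at the optimum, one must also control selection and mutation. Morozov, Kuzenkov and Sandhu \cite{mks}, building on \cite{grishagin}, did this for the Survival of the Fittest Algorithm (SoFA), which gains one dimension at every step. A variant with anisotropic mutations was studied later in \cite{anisotropic}. The laborious part of the proof in \cite{mks} concerns mutation. A box is built around the maximiser, the probability that an offspring stays in this box is written as a product of ratios of one-dimensional Gaussian integrals, and the limit of the product is found through the error function.

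In this paper, we replace that computation by a single inequality, (\ref{eq:jump}) below. It rests on the familiar first step of Laplace's method: a normalising integral is at least the contribution of a small set near the peak of the integrand. In optimisation, this step is commonly applied to weights built from the objective function \cite{hwang,fornasier,borghi}. We apply it to the mutation law, and take the small set from a fixed grid, so that its mass depends neither on the parent nor on the dimension. The same grid gives the density of the trial points and the compactness of the cube. The division of the argument into exploration, selection and mutation is that of \cite{mks}, as are the ideas behind the first two estimates. We prove all three estimates in full and use no result of the cited papers.

Section 2 recalls the algorithm (Section 2.1) and defines the grid (Section 2.2). Section 3 contains the proof of convergence (Section 3.1) and, as a by-product, the exact decay exponent of the failure probability (Section 3.2). We compare the proof with the original one in the Discussion and close with a Summary.

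\section{Methodology}

\subsection{Description of the SoFA iteration}

Let $c=(c_1,c_2,\ldots)\in l_2$ have positive components, and put $R=\|c\|$. Placing the origin at the centre of the search domain, we write this domain and its $k$-dimensional projection as
\[
\Pi=\{z=(x_1,x_2,\ldots): |x_n|\le c_n/2 \text{ for all } n\},\qquad
\Pi_k=\{z\in\Pi: x_n=0 \text{ for } n>k\}.
\]
The cube $\Pi$ has diameter $R$. Let $\mu_k$ be the uniform probability distribution on $\Pi_k$, regarded as a measure on $\Pi$, and let $O_\epsilon(z)=\{y\in\Pi:\|y-z\|<\epsilon\}$. Put $f(r)=-r^2/(2R^2)$ for $r\ge0$.

Given a positive continuous fitness functional $J$ on $\Pi$, the algorithm of \cite[Section 2.1]{mks} runs as follows.
\begin{enumerate}
\item \emph{Start.} Draw $z_1$ from $\mu_1$. Then perform the next two steps for $k=2,3,\ldots$
\item \emph{Selection.} Choose a parent (reference point) $\bar z_k$ among $z_1,\ldots,z_{k-1}$, giving $z_i$ the probability
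\begin{equation}\label{eq:selection}
\frac{J(z_i)^{k-1}}{J(z_1)^{k-1}+\cdots+J(z_{k-1})^{k-1}}.
\end{equation}
\item \emph{Mutation.} Given the parent and all earlier choices, draw $z_k$ from the distribution
\begin{equation}\label{eq:mutation}
P_k(A)=\frac{\int_A k^{f(\|z-\bar z_k\|)}\,d\mu_k(z)}{\int_\Pi k^{f(\|z-\bar z_k\|)}\,d\mu_k(z)}.
\end{equation}
\end{enumerate}
We write $\Prob$ for probability over the whole run.

\begin{remark}
In \cite{mks}, the integrals in (\ref{eq:mutation}) are taken with respect to Lebesgue measure on $\Pi_k$. This is a constant multiple of $\mu_k$, so the ratio is the same.
\end{remark}

\subsection{Dividing the cube into equal cells}

We use the grid from the textbook proof that the Hilbert cube is compact.

\begin{definition}{\textbf{Cells.}}
For an integer $N\ge2$, cut each of the first $N$ edges $[-c_n/2,c_n/2]$ into $N$ closed intervals of equal length, and leave the other edges whole. The resulting $N^N$ boxes are the cells of order $N$.
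\end{definition}

The cells of order $N$ cover $\Pi$, and each such cell $Q$ satisfies
\begin{equation}\label{eq:cells}
\mu_k(Q)=p:=N^{-N}\quad\text{for all } k\ge N,\qquad
\operatorname{diam}Q\le\delta:=\Big(\frac{R^2}{N^2}+\sum_{n>N}c_n^2\Big)^{1/2}.
\end{equation}
Note that $\delta\to0$ as $N\to\infty$. In particular, the closed set $\Pi\subset l_2$ is totally bounded, and hence compact.

\section{Results}

\subsection{Proof of convergence}

Theorems 1 and 2 below correspond to Theorems 1 and 2 of \cite{mks}. The second is the convergence theorem.

\begin{theorem}\label{thm:dense}
Almost surely, the sequence $(z_k)$ visits every cell, and is therefore dense in $\Pi$.
\end{theorem}

\begin{proof}
Let $Q$ be a cell of order $N$, and let $k\ge N$. The integrand in (\ref{eq:mutation}) lies between $k^{f(R)}=k^{-1/2}$ and $1$, so $P_k(Q)\ge p/\sqrt k$, whatever has happened before. Applying this successively at steps $N,\ldots,k-1$, we obtain
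\begin{equation}\label{eq:miss}
\Prob(z_1,\ldots,z_{k-1}\notin Q)\le\prod_{j=N}^{k-1}\Big(1-\frac{p}{\sqrt j}\Big)\le e^{-p(k-N)/\sqrt k}\xrightarrow{k\to\infty}0.
\end{equation}
There are countably many cells, and every neighbourhood $O_\epsilon(z)$ with $z\in\Pi$ contains one.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that $J$ is positive and continuous on $\Pi$ and attains its maximum only at $z^*$. Then $\Prob(z_k\in O_\epsilon(z^*))\to1$ as $k\to\infty$, for every $\epsilon>0$.
\end{theorem}

\begin{proof}
Fix any $r\in(0,\epsilon)$. The set $F=\Pi\setminus O_{\epsilon-r}(z^*)$ is compact and omits $z^*$, so there are numbers $0<a<b<J(z^*)$ with $J\le a$ on $F$. Using the continuity of $J$, fix $N$ so large that $\delta<r$ and that $J\ge b$ on a cell $Q$ of order $N$ containing $z^*$. Let $k\ge N$.

If one of $z_1,\ldots,z_{k-1}$ lies in $Q$, then the denominator in (\ref{eq:selection}) is at least $b^{k-1}$, while the numerators belonging to points of $F$ add up to at most $ka^{k-1}$. Together with (\ref{eq:miss}), this gives
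\begin{equation}\label{eq:parent}
\Prob(\bar z_k\in F)\le e^{-p(k-N)/\sqrt k}+k(a/b)^{k-1}.
\end{equation}

Next, take $A=\{z\in\Pi:\|z-\bar z_k\|\ge r\}$ in (\ref{eq:mutation}). The numerator is at most $k^{f(r)}$. By (\ref{eq:cells}), a cell of order $N$ containing $\bar z_k$ contributes at least $p\,k^{f(\delta)}$ to the denominator. Both bounds hold for every parent, so
\begin{equation}\label{eq:jump}
\Prob(\|z_k-\bar z_k\|\ge r)\le p^{-1}k^{f(r)-f(\delta)}.
\end{equation}

By the triangle inequality, $z_k\notin O_\epsilon(z^*)$ forces $\bar z_k\in F$ or $\|z_k-\bar z_k\|\ge r$. The bounds (\ref{eq:parent}) and (\ref{eq:jump}) on these two events tend to zero, because $a<b$ and $f(r)<f(\delta)$.
\end{proof}

\subsection{Estimating the rate of convergence}

The proof of convergence is now complete. We add that its estimates, crude as they look, give the correct power of $k$.

\begin{theorem}\label{thm:rate}
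Under the hypotheses of Theorem \ref{thm:main}, for every $0<\epsilon<R/2$,
\[
\lim_{k\to\infty}\frac{\ln\Prob(z_k\notin O_\epsilon(z^*))}{\ln k}=-\frac{\epsilon^2}{2R^2}.
\]
\end{theorem}

\begin{proof}
Denote the quotient by $L_k$. The right-hand side of (\ref{eq:parent}) decays faster than any power of $k$, so (\ref{eq:jump}) gives $\limsup L_k\le f(r)-f(\delta)$. This holds for every $r\in(0,\epsilon)$ and all sufficiently large $N$. Letting $N\to\infty$ and then $r\to\epsilon$, we get $\limsup L_k\le f(\epsilon)$.

For the lower bound, one of the corners $\pm c/2$ is at distance at least $R/2$ from $z^*$. Since $\Pi$ is convex, for each sufficiently small $\eta\in(0,\epsilon)$ there is a point $y\in\Pi$ with $\|y-z^*\|=\epsilon+\eta$. Choose $N$ with $\delta<\eta$, and a cell $Q'$ of order $N$ containing $y$. This cell is disjoint from $O_\epsilon(z^*)$. If $\bar z_k\in O_\eta(z^*)$, then all of $Q'$ lies within $\epsilon+3\eta$ of $\bar z_k$. The denominator in (\ref{eq:mutation}) is at most $1$, so for $k\ge N$,
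\[
\Prob(z_k\notin O_\epsilon(z^*))\ge\Prob(z_k\in Q')\ge p\,k^{f(\epsilon+3\eta)}\,\Prob(\bar z_k\in O_\eta(z^*)).
\]
The last factor tends to $1$, by (\ref{eq:parent}) with $r=\epsilon-\eta$. Hence $\liminf L_k\ge f(\epsilon+3\eta)$, and we let $\eta\to0$.
\end{proof}

\section{Discussion}

The proof above and that of \cite{mks} ask different questions about a mutation. In \cite{mks}, the question is whether the offspring of a parent in a box $\omega$ around $z^*$ stays in $\omega$. The answer depends on where the parent sits, and it is computed coordinate by coordinate. We ask only whether the offspring moves far. Then the position of the parent is irrelevant, since every point of the cube lies in a cell of the same mass and size. The boxes with half-widths $\epsilon/2^n$, the product formula used in both of the original theorems, and the limits of the error function all become unnecessary.

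This also avoids some further work that the original route requires. The error function limits in \cite{mks} treat the parent as fixed, although it changes with $k$, and they are not uniform over $\omega$. Indeed, for a parent on a face of $\omega$ that cuts through $\Pi$, the limiting probability of staying in $\omega$ is at most $1/2$. In addition, the intervals of integration must be truncated where they protrude from $\Pi$, and the selection estimate omits the factor $k$ that appears in (\ref{eq:parent}). All three points can be repaired, at the cost of a longer argument. In Section 3.1, neither a moving parent nor a maximiser on a face of the cube needs separate treatment. These comments refer to the arXiv version of \cite{mks}, which contains the only earlier proof of the theorem that we have seen; the texts of \cite{grishagin,anisotropic} were not available to us.

The shorter argument also shows which assumptions matter. Theorems \ref{thm:dense} and \ref{thm:main} use only that $f$ is strictly decreasing, with $f(0)=0$ and $f(R)\ge-1/2$. They therefore hold for $f(r)=-r/(2R)$, for example, where the mutation law is not a product over the coordinates. Uniqueness of the maximiser can be dropped as well. If $M$ is the set of maximisers, replace the neighbourhoods of $z^*$ by those of $M$, and let $Q$ contain any one point of $M$. The proof of Theorem \ref{thm:main} then shows that $\operatorname{dist}(z_k,M)\to0$ in probability.

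Finally, we note the limits of these results. Convergence in probability cannot be improved to almost sure convergence, because the trial points are almost surely dense. The exponent in Theorem \ref{thm:rate} does not depend on $J$, but the constant $p^{-1}=N^N$ does and can be enormous, so the bounds say little about short runs. Like the theorems of \cite{mks}, ours concern the basic algorithm, and not the variant with Cauchy-type mutations used in the numerical part of that paper.

\section{Summary}

We have proved the convergence of SoFA for every positive continuous functional with a unique maximiser on the Hilbert cube, using one grid of equal cells. The cell of the maximiser is eventually visited, after which distant parents are rarely selected, and the cell of the parent outweighs all long mutations. The same estimates show that, for $\epsilon<R/2$, the probability of missing the $\epsilon$-neighbourhood of the maximiser at step $k$ is $k^{-\epsilon^2/(2R^2)+o(1)}$.

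\end{document}
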